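# Sharp Windows: Rotary Heads with Separated Frequencies and Polylogarithmic Logits Need Dimension $\log^{3-o(1)}W$

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaRoPE gives every attention head its own rotation frequencies and a polylogarithmic attention scale. It is motivated by the task of deciding whether a needle token lies in a window of width $W$. We determine how far these two mechanisms can reduce the head dimension that this task requires.

Suppose the window must be recognized exactly, the logit scale is polylogarithmic in $W$, and distinct log-frequencies differ by at least an inverse polylogarithm. The last condition covers standard RoPE and all log-frequencies stored at a fixed precision. We prove that the head dimension must be at least of order $\ln^3W/(\ln\ln W)^3$.

For context length $L$ polynomial in $W$ and logit scale $\ln^\gamma L$ with fixed $\gamma\ge3$, a construction matches this bound up to a factor $O(\ln\ln W)$. One spectrum shared by all windows matches it up to the square of that factor. Without separation, we prove only the weaker lower bound $\ln^{2-o(1)}W$.

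## 1 Introduction

Rotary Position Embedding (RoPE) (Su et al., 2021) turns the attention logit between two tokens into a trigonometric sum in their distance. A head of dimension $d$ has $d/2$ terms with which to shape this sum.

AdaRoPE (Wang et al., 2026) lets each head learn its frequencies (AdaFreq) and a length-dependent scale (AdaScale). Its authors argue that a shared schedule wastes dimensions. They study this effect on Needle Retrieval from a Window (NRW), for which they bound the amplitude-weighted mean frequency of any successful head. Two questions remain.

First, a bound on the mean frequency does not say how many frequencies are needed. It therefore does not measure the dimensions that learning can save.

Second, the task is introduced with an exact boundary, while the analysis leaves an unconstrained buffer around the window. The cost of shrinking this buffer has not been determined.

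We answer both questions for separated spectra, up to doubly logarithmic factors. Let $N$ be the ratio of the window width to the width of its boundary, and let $A$ bound the logit scale. Our contributions are as follows, with parameter ranges given in Section 3.

- **A Cubic Lower Bound.** If distinct log-frequencies differ by at least $\eta$, then $d\gtrsim \ln^3N/(\ln^2A\,\ln(2/\eta))$. Only a constant logit gap is assumed, so the logits need not approximate a step function.
- **A Bound without Separation.** At polylogarithmic scale, arbitrary real frequencies still require $d\ge\ln^{2-o(1)}N$.
- **A Nearly Matching Construction.** A randomly perturbed geometric spectrum attains the least dimension among $(\ln N)^{-3}$-separated spectra, up to a factor $O(\ln\ln N)$.
- **A Limit on Head-wise Frequencies.** For exact windows of width at least $\sqrt L$ and scale $\ln^\gamma L$ with $\gamma\geq3$, separated head-wise spectra save at most a factor $O((\ln\ln L)^2)$ in dimension over one shared spectrum.

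## 2 Preliminaries and Related Work

### 2.1 Rotary Position Embedding

A head has frequencies $\theta_f\in[0,\pi]$ for $0\le f<d/2$, which form its *spectrum*. Let $\mathbf R$ rotate the $f$-th coordinate plane by $\theta_f$. For a query $\mathbf q$ at position $L$ and a key $\mathbf k$ at position $t$, the logit is

$$\mathbf q^{\mathsf T}\mathbf R^{t-L}\mathbf k=\sum_f A_f\cos(\theta_ft+\varphi_f),\qquad A_f\ge0,\quad \sum_fA_f\le\|\mathbf q\|\,\|\mathbf k\|. \tag{1}$$

Conversely, every such sum is realized with $\|\mathbf q\|\|\mathbf k\|=\sum_fA_f$, by giving both vectors norm $\sqrt{A_f}$ in plane $f$.

Standard RoPE uses $\theta_f=b^{-2f/d}$. AdaFreq learns the numbers $\ln\theta_f$, and Karypis et al. (2026) also learn rotary frequencies. Wu, Liu and Jadbabaie (2026) show that the best single frequency for a dependency of width $W$, under their notion of contrast, is $\pi/W$.

### 2.2 Attention Scaling

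We absorb $1/\sqrt d$ and the inverse temperature into $\mathbf q$. With fixed parameters, AdaScale multiplies the query by a factor of order $\ln^\gamma L$. Polylogarithmic logits are therefore the regime of main interest.

Some bound on the scale is essential. At scale $O(L^2)$, two planes recognize any window centered at $c$. One carries a multiple of $\cos((t-c)/L)$, and the other carries a constant.

## 3 The Cost of a Sharp Window

**Needle Retrieval from a Window.** We use the formalization of Wang et al. (2026). A needle with key $\mathbf k_+$ occupies position $t\in\{1,\dots,L\}$, and all other positions have key $\mathbf k_-$. Write $s_i$ and $s_i^-$ for the logits (1) of these keys at position $i$. The needle receives attention

$$\alpha_t=\frac{e^{s_t}}{e^{s_t}+\sum_{i\ne t}e^{s^-_i}}.$$

An instance has an integer center $c$, an even width $2\le W\le L/4$ with $[c-W/2,c+W/2]\subset[1,L]$, and a buffer ratio $r\in[0,1]$. A head *solves* it if

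$$\alpha_t\ge\tfrac45\ \text{ for }|t-c|\le W/2,\qquad \alpha_t\le\tfrac15\ \text{ for }|t-c|>(1+r)W/2 .$$

We call these positions *inside* and *outside*. The head's *logit scale* is $\|\mathbf q\|\|\mathbf k_+\|$, and the background key is unrestricted. The *sharpness* of the instance is

$$N=W/\Delta,\qquad\Delta=\lfloor rW/2\rfloor+1 .$$

Here $\Delta$ is the distance between the inside and the outside. For an exact window, $r=0$ and $N=W$.

**Definition 1 (Separation).** A spectrum is *$\eta$-separated* if any two distinct frequencies $\theta,\theta'\in(0,1/4]$ in it satisfy $|\ln\theta-\ln\theta'|\ge\eta$. Repeated and zero frequencies are allowed.

In the statements below, $C_0$ is a sufficiently large absolute constant.

### 3.1 Necessity of a Cubic-Logarithmic Dimension

**Theorem 1 (Separated spectra).** *Let $N\ge C_0$, $0<\eta\le1$ and $A\ge\ln N$, with $\ln A\cdot\ln(2/\eta)\le(\ln N)/C_0$. If a head with an $\eta$-separated spectrum and logit scale at most $A$ solves an instance of sharpness $N$, then*

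$$d\ \gtrsim\ \frac{\ln^3N}{\ln^2A\,\ln(2/\eta)} .$$

The proof is in Appendix C.3, and its idea is as follows. Around a boundary of the window, the odd part of the logit is a sine sum that stays positive over about $\ln N$ octaves of distance. Group the frequencies into bands of about $\ln(2/\eta)$ octaves, and suppose each band holds about $\rho$ frequencies.

High frequencies of total amplitude $F$ force oscillations of size $F/\sqrt\rho$ at all larger distances. Lower frequencies must cover these oscillations in every octave to keep the sum positive. The accumulated amplitude therefore grows by a constant factor every $O(\sqrt\rho)$ octaves, and this can happen only $O(\ln A)$ times.

**Remark 1 (Spectra covered).** Standard RoPE with any base $b\ge2$ is $(1/d)$-separated. If the log-frequencies are floating-point numbers with $p$-bit significands, the spectrum is $2^{-p}$-separated, however it was learned. For fixed $p$ and $A=(\ln N)^{O(1)}$, both cases give $d=\Omega(\ln^3N/(\ln\ln N)^3)$. The exponent remains $3-o(1)$ whenever $\ln(2/\eta)=(\ln N)^{o(1)}$.

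### 3.2 Necessity of a Superlogarithmic Dimension without Separation

**Theorem 2 (Arbitrary spectra).** *Let $N\ge C_0$ and $\ln N\le A\le\exp((\ln N)^{1/3})$. Every head with logit scale at most $A$ that solves an instance of sharpness $N$ has*

$$d\ \gtrsim\ \Big(\frac{\ln N}{\ln A\,\ln\ln N}\Big)^2 .$$

The proof is in Appendix C.4.

### 3.3 Design of a Near-Optimal Spectrum

We perturb each log-frequency of a geometric schedule independently and let the amplitudes grow slowly toward low frequencies.

**Theorem 3 (Constructions).**

1. *Let $N\ge C_0$ and $\ln^3L\le A\le N^{1/\ln\ln N}$. Each instance is solved at logit scale at most $A$ by a head with a $(\ln N)^{-3}$-separated spectrum and*
$$d\lesssim\frac{\ln(L/W)}{\ln A}+\frac{\ln^3N}{\ln^2A}.$$
2. *Let $L\ge C_0$ and $\ln^3L\le A\le L^{1/\ln\ln L}$. There is one $(\ln L)^{-3}$-separated spectrum with $d\lesssim\ln^3L/\ln A$ on which every instance of length $L$ can be solved at logit scale at most $A$.*

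**Corollary 4 (Optimal dimension).** *Let $N\ge C_0$ and $\ln^3L\le A\le N^{1/(4C_0\ln\ln N)}$. Let $d^\star$ be the least dimension that solves a given instance with a $(\ln N)^{-3}$-separated spectrum and logit scale at most $A$. Then*

$$\frac{\ln(L/W)}{\ln A}+\frac{\ln^3N}{\ln^2A\,\ln\ln N}\ \lesssim\ d^\star\ \lesssim\ \frac{\ln(L/W)}{\ln A}+\frac{\ln^3N}{\ln^2A}.$$

The proofs are in Appendices C.5 and C.6.

**Remark 2 (Implication for AdaFreq and AdaScale).** Fix $\gamma\ge3$, let $A=\ln^\gamma L$, and consider exact windows with $\sqrt L\le W\le L/4$. Among $(\ln L)^{-3}$-separated spectra, and with constants depending on $\gamma$, the results give:

| Spectrum | Head dimension |
|---|---|
| Any spectrum chosen for the window | $\Omega(\ln^3L/(\ln\ln L)^3)$ |
| The head-wise construction | $O(\ln^3L/(\ln\ln L)^2)$ |
| One spectrum for all windows | $O(\ln^3L/\ln\ln L)$ |

In this regime, neither head-wise frequencies nor a larger exponent $\gamma$ changes the power of $\ln L$.

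## 4 Conclusion

At polylogarithmic logit scale, a sharp window forces a rotary head with separated frequencies to have cubic-logarithmic dimension. For wide exact windows, a shared spectrum nearly attains this bound, which limits what head-wise frequencies can save.

The results concern one head and are asymptotic, so they give no numerical prediction at practical dimensions. The constructions use real-valued frequencies. We do not show that an unperturbed geometric schedule or a low-precision spectrum attains them. We also do not prove the cubic bound for clustered frequencies, where our results place the exponent between $2$ and $3$.

## A Additional Related Work

**Limits of RoPE.** Du et al. (2026) use recurrence of rotary phases to show that large logits reappear at distant positions. The term $\ln(L/W)/\ln A$ in Corollary 4 comes from the same classical pigeonhole argument. Wu, Du and Peng (2026) study a conflict between positional and semantic discrimination, and Jerad et al. (2026) study the formal expressivity of RoPE.

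**Sine sums.** Bourgain (1984) constructed uniformly small sums of $m$ sines by choosing random frequencies up to about $\exp(m^{1/3})$; see also Kolountzakis (1999). Our construction adapts this random-selection idea. Riesz products are a classical tool for lacunary series (Zygmund, 2002).

**Closest connections.** The rank needed to approximate the $N\times N$ triangular matrix entrywise is known to lie between orders $\log^2N$ and $\log^3N$ (Alon et al., 2013; Kashin et al., 2018). That problem allows arbitrary factorizations but constrains each entry from both sides. Ours allows only rotary factorizations, but a logit may exceed the required margin by a factor of order $A$. Those lower bounds therefore do not give Theorem 1. Its main step is a growth argument that uses only the sign of the sine sum.

## B Notation

The letter $C$ denotes absolute constants that do not depend on $C_0$. We write $x\lesssim y$ for $x\le Cy$. A *dyadic* number is a power of two.

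An *$(m,A,M)$-step sum* is a function

$$S(t)=\sum_{f=1}^ma_f\sin(\theta_ft)$$

with distinct positive frequencies, $\sum_f|a_f|\le A$, and $S(t)\ge1$ for all real $t\in[1,M]$.

We use Hoeffding's inequality (Hoeffding, 1963) in the following form. A sum of independent variables $X_f$ with $|X_f|\le z_f$ deviates from its mean by more than $z$ with probability at most $2\exp(-z^2/(2\sum_f z_f^2))$.

## C Proofs

### C.1 Reduction to Sine Sums

Let $Z=\sum_ie^{s_i^-}$. Every outside position has $e^{s_t}\le Z/4$. At most one position has $e^{s_t^-}>Z/2$, and every other inside position has $e^{s_t}\ge2Z$. Thus, with at most one exceptional inside position $t$,

$$s_t-s_{t'}\ge\ln8>2\qquad(t\text{ inside},\ t'\text{ outside}). \tag{2}$$

**Lemma 5.** *Let $N$ be large and $1\le A\le N^{1/100}$. A solution of dimension $d$ and logit scale at most $A$ yields an $(m,2A,\sqrt N)$-step sum with $m\le d/2$. Its frequencies are obtained by multiplying some of the head's frequencies in $(0,1/4]$ by a common factor.*

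**Proof.** One side of the window has at least $W$ positions. By reflection, assume it is the right side, and put $t_0=c+W/2$. By (2), the sum

$$S_0(u)=\tfrac12(s_{t_0-u}-s_{t_0+u})=\sum_fA_f\sin(\theta_ft_0+\varphi_f)\sin(\theta_fu)$$

is at least $1$ at all but at most one of the integers in $[\Delta,W]$.

Let $K=\lceil30A^2\rceil$ and average $S_0(u+j)$ over $|j|\le K$. At integers in $[\Delta+K,W-K]$, the average is at least $1-(A+1)/(2K+1)\ge29/30$.

Averaging multiplies the coefficient at $\theta$ by a real number of modulus at most $\min\{1,\pi/((2K+1)\theta)\}$. Deleting the frequencies above $1/(4A)$ therefore changes the average by at most $\pi/15$.

The remaining sum $S_1$ is $\frac14$-Lipschitz. On the whole real interval $[\Delta+K,W-K]$ it is thus at least $\frac{29}{30}-\frac\pi{15}-\frac18>\frac12$. Take $S(t)=2S_1((\Delta+K)t)$ and collect equal frequencies. Finally, $(W-K)/(\Delta+K)\ge N/(4K)\ge\sqrt N$. ∎

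In Appendices C.2–C.4 we put $M=\sqrt N$ and rename $2A$ as $A$. Under the hypotheses of either lower bound, we then have an $(m,A,M)$-step sum $S$ with $M$ large and $\ln M\le A\le M^{1/40}$.

### C.2 A Test That Uses Only the Sign

Fix a nonzero real even Schwartz function $\phi$ whose Fourier transform is supported in $[-\frac14,\frac14]$. Let $w(t)$ be the positive multiple of $t\phi(t)^2$ with $\int|w|=1$, and put

$$\psi(\xi)=\int w(t)\sin(\xi t)\,dt .$$

This function is supported in $[-\frac12,\frac12]$, with $|\psi(\xi)|\le C|\xi|$ and $\psi'(0)>0$. Consequently, for all $\xi$ and $y_0>0$,

$$\sum_{y\le y_0\text{ dyadic}}|\psi(\xi y)|\le C\min\{1,|\xi|y_0\}. \tag{3}$$

Choose $\zeta\in(0,\frac12)$ with $\chi_0:=\psi(\zeta)>0$. Put $v(t)=w(t)\sin(\zeta t)$ and $\chi(\xi)=\int v(t)\cos(\xi t)\,dt$. Then $|v|\le|w|$, $|\chi|\le1$, $\chi(0)=\chi_0$, and $\chi$ is supported in $[-1,1]$. Write $w_y(t)=w(t/y)/y$, and likewise $v_y$.

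Let $P=\sum_\omega P_\omega\cos\omega t$ and $Q=\sum_\omega Q_\omega\sin\omega t$ be finite real sums over $\omega\in\mathbb R$, with $P_{-\omega}=P_\omega$ and $Q_{-\omega}=-Q_\omega$. Define

$$X(y)=\int SQv_y=\sum_{f,\omega}a_fQ_\omega\,\chi((\theta_f-\omega)y),$$

$$Y(y)=\int SPw_y=\sum_{f,\omega}a_fP_\omega\,\psi((\theta_f-\omega)y).$$

**Lemma 6.** *Suppose $|Q|\le P$ pointwise, $M^{1/4}\le y\le M^{3/4}$, and $\sum_{|\omega|\le1/y}|P_\omega|\le2$. Then*

$$X(y)\le Y(y)+CAM^{-1/4}.$$

**Proof.** Both $S$ and $w_y$ are odd, so $Sw_y\ge0$ for $1\le|t|\le M$. Hence

$$X(y)\le\int|S|P|w_y|\le Y(y)+2A\int_{|t|\notin[1,M]}P|w_y| .$$

Integrate $P\ge0$ against translates of a Fejér kernel with spectrum in $[-1/y,1/y]$. This gives $\int_IP\le Cy$ for every interval $I$ of length $y$. Since $|w(t)|\le C\min\{|t|,t^{-2}\}$, the last integral in the display is at most $C/y+Cy/M$. ∎

### C.3 Proof of Theorem 1

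We may assume $m\le\ln^3M$, and hence $m\le A^3$. By Lemma 5, the logarithms of any two frequencies of $S$ differ by at least $\eta$.

**1. Blocks and masses.** Let $R=2^\ell$ be the least power of two with $R\ge100/\eta^2$, so that $\ell\lesssim\ln(2/\eta)$. Set

$$H=\lceil30\ln A\rceil,\qquad K=\Big\lfloor\frac{\log_RM}{4H}\Big\rfloor,\qquad\rho=\Big\lceil\frac{32m}{HK}\Big\rceil .$$

Taking $C_0$ large makes $K$ exceed any prescribed absolute constant.

For $j\in\mathbb Z$, define the block $\Lambda_j=\{f:R^{-j-1}<\theta_f\le R^{-j}\}$. Separation gives $|\Lambda_j|\le1+(\ln R)/\eta\le R$. Let $\Gamma_j$ consist of the $\min\{\rho,|\Lambda_j|\}$ indices in $\Lambda_j$ with the largest $|a_f|$. Put

$$\mu_j=\sum_{f\in\Gamma_j}|a_f|,\qquad F_J=\sum_{j\le J}\mu_j,\qquad G_J=\sum_j\mu_j\min\{1,2^{J-j}\}.$$

Then $F_J\le G_J\le A$, and

$$G_{J+1}-G_J=G_J-F_J=\sum_{j>J}2^{J-j}\mu_j . \tag{4}$$

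**2. A range of slow growth.** Let $J_0=\lceil\frac14\log_RM\rceil$. Since $S(1)\ge1$, the frequencies of size at least $1/(2A)$ have total absolute coefficient at least $\frac12$. They lie in blocks $j\le J_0$, so $G_{J_0}\ge1/(2m)$.

Consider the $H$ ranges $(J,J+K]$ with $J=J_0,J_0+K,\dots,J_0+(H-1)K$. At most $\log_{3/2}(2mA)<H/2$ of them have $G_{J+K}>\frac32G_J$. Fewer than $H/2$ contain more than $2m/H$ frequencies. Fix a range with neither property and write $G=G_J$. By (4),

$$G\ge\frac1{2m},\qquad F_J\ge\frac G2,\qquad F_{J+1}\le G_{J+K}\le\frac{3G}2 . \tag{5}$$

At most $K/16$ blocks in this range have more than $\rho$ elements. Call $i\in[J+2,J+K-1]$ *light* if $|\Lambda_i|,|\Lambda_{i+1}|\le\rho$. There are at least $K-2-K/8\ge K/2$ light indices.

Let $\mathcal Y$ be the set of dyadic numbers in the intervals $[R^i,R^{i+1})$ with $i$ light. Then $|\mathcal Y|\ge K\ell/2$ and $\mathcal Y\subset[M^{1/4},M^{3/4}]$. Put $\delta_j=R^{-j-2}$ and $\delta=\delta_J$. Every $y\in\mathcal Y$ satisfies $1/y\le\delta$.

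**3. A Riesz product.** Let $\mathcal J$ be the nonempty blocks $j\le J$ of one parity, chosen so that $\sum_{j\in\mathcal J}\mu_j\ge F_J/2$. Put $\epsilon=\chi_0/24$ and $\kappa=\frac12\sqrt{\epsilon/\rho}$, and choose signs $\sigma_f$ with $\sigma_fa_f=|a_f|$. Define

$$\nu_j(t)=1+2\kappa\sum_{f\in\Gamma_j}\sigma_f\sin(\theta_ft)+4\kappa^2\sum_{\substack{f,f'\in\Gamma_j\\f\ne f'}}\sigma_f\sigma_{f'}e^{\mathrm i(\theta_f-\theta_{f'})t}.$$

This function is positive, because it equals

$$\Big|\tfrac12-2\mathrm i\kappa\sum_{f\in\Gamma_j}\sigma_fe^{\mathrm i\theta_ft}\Big|^2+\tfrac34-4\kappa^2|\Gamma_j| .$$

Let $P$ and $Q$ be the even and odd parts of $\prod_{j\in\mathcal J}\nu_j$. Positivity gives $|Q|\le P$.

Write each $\nu_j$ in exponentials, and call the modulus of a coefficient its *weight*. There are three kinds of terms:

- the constant, of weight $1$;
- *singles* at frequencies $\pm\theta_f$, of weight $\kappa$;
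- *pairs* at frequencies $\theta_f-\theta_{f'}$, of weight $\epsilon/\rho$.

Expand the product without collecting terms. The terms with an odd number of singles sum to $Q$, and the others sum to $P$. We call them odd and even terms.

Distinct frequencies in block $j$ differ by at least $\eta R^{-j-1}\ge100\delta_j/\eta$. Every single or pair of $\nu_j$ also has absolute frequency at least $100\delta_j/\eta$. We record three facts.

- **(a)** An interval of length $6\delta_j$ contains at most one single and at most $\rho$ pairs of $\nu_j$, since each $f$ allows at most one $f'$. If the interval contains $0$, it contains no single or pair.
- **(b)** At most one frequency of $S$ lies within $3\delta_j$ of a given single or pair. Indeed, the logarithms of two such frequencies would differ by at most $6\eta/97$. For a pair, this frequency belongs to block $j$ or $j+1$.
- **(c)** The factors after $\nu_j$ contribute a total frequency of modulus at most $R^{-j-2}+R^{-j-4}+\dots\le2\delta_j$.

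**4. Local weight of the product.** We claim the following for every tail of the product and every real $x$. Among the terms with frequency within $\delta$ of $x$, the even terms have total weight at most $1$, and the odd terms have total weight at most $2\kappa$.

The claim holds for the empty product. Suppose the tail starts with $\nu_j$. By (c), the term chosen from $\nu_j$ lies within $3\delta_j$ of $x$. If the constant qualifies, it is the only choice by (a), and induction applies. Otherwise, (a) and induction bound the even weight by $\epsilon+2\kappa^2\le1$ and the odd weight by $2\epsilon\kappa+\kappa\le2\kappa$. This proves the claim.

In particular, Lemma 6 applies to every $y\in\mathcal Y$.

**5. Evaluating the tests.** A term contributes to $X(y)$ or $Y(y)$ only if its frequency is within $\delta$ of some $\theta_f$. We classify terms by their first nonconstant choice, say from $\nu_j$.

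*The first choice is a single.* By (b) and (c), this single is $\theta_f$ itself. The later choices then have total frequency within $\delta$ of $0$. They are all constant, since a first nonconstant choice from $\nu_{j'}$ would give a total of modulus at least $98\delta_{j'}>\delta$. These terms contribute exactly $\chi_0\kappa\sum_{j\in\mathcal J}\mu_j$ to $X(y)$ and nothing to $Y(y)$.

*The first choice is a pair.* Let $n_f$ count the pairs of $\nu_j$ within $3\delta_j$ of $\theta_f$. By (a) and (b), we have $n_f\le\rho$ and $\sum_fn_f\le\rho^2$, and $n_f$ vanishes outside $\Lambda_j\cup\Lambda_{j+1}$. Therefore

$$\sum_fn_f|a_f|\le\rho(\mu_j+\mu_{j+1}).$$

Apply Step 4 to the later factors and sum over $j\in\mathcal J$. These terms change $X(y)$ by at most $2\epsilon\kappa F_{J+1}$. By (3), they contribute at most $CF_{J+1}$ to $\sum_{y\in\mathcal Y}|Y(y)|$.

*All choices are constant.* This term contributes $\sum_fa_f\psi(\theta_fy)$ to $Y(y)$. Let $i$ be light and $y\in[R^i,R^{i+1})$. Only blocks $j\ge i$ contribute. Blocks $i$ and $i+1$ have total absolute coefficients $\mu_i$ and $\mu_{i+1}$, and any later block $j$ has at most $R\mu_j$. By (3) and (4),

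$$\sum_{\substack{y\in[R^i,R^{i+1})\\ \text{dyadic}}}\Big|\sum_fa_f\psi(\theta_fy)\Big|\lesssim\mu_i+\mu_{i+1}+\sum_{j\ge i+2}R^{i+2-j}\mu_j\lesssim G_i-G_{i-1}.$$

The sum over all light $i$ is at most $CG_{J+K}$.

Combining the three cases with (5) gives

$$X(y)\ge\kappa G\Big(\frac{\chi_0}4-3\epsilon\Big)=\frac{\chi_0\kappa G}8\quad(y\in\mathcal Y),\qquad\sum_{y\in\mathcal Y}|Y(y)|\le CG .$$

**6. Conclusion.** We have $\kappa G\gtrsim m^{-3/2}\ge A^{-9/2}$ and $A\le M^{1/40}$. For large $M$, the error in Lemma 6 is therefore at most $\chi_0\kappa G/16$. Summing that lemma over $\mathcal Y$ gives $K\ell\kappa\lesssim1$, that is, $\rho\gtrsim K^2\ell^2$.

Since $K$ is large, this forces $\rho\ge2$, and so $\rho\le64m/(HK)$. Hence

$$m\gtrsim HK^3\ell^2\gtrsim\frac{\ln^3M}{H^2\ell}\gtrsim\frac{\ln^3M}{\ln^2A\,\ln(2/\eta)} .\qquad∎$$

### C.4 Proof of Theorem 2

We may assume $m\le\ln^2M\le A^2$. For a sine sum, let $\|\cdot\|$ denote the sum of its absolute coefficients after equal positive frequencies are collected.

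**1. Merging nearby frequencies.** List $0=\theta_0<\theta_1<\dots<\theta_m$. For $\delta>0$, cut the list into clusters at every gap larger than $\delta$. Represent each cluster by the unique member whose index is divisible by the highest power of two, with index $0$ taking precedence. As $\delta$ increases, the representative of a given frequency changes at most $\log_2m+1$ times.

Let $S_\delta$ be obtained by moving every frequency to its representative. Then $\|S_\delta\|$ is nonincreasing in $\delta$, and

$$|S(t)-S_\delta(t)|\le Am\delta|t| . \tag{6}$$

Taking $t=1$ shows that $\frac12\le\|S_\delta\|\le A$ for $\delta\le M^{-1/4}$.

**2. A stable range.** Divide $[M^{-3/4},M^{-1/4}]$ into $\lceil\log_2(2A)\rceil$ intervals of equal logarithmic length. One of them, $[\delta_-,\delta_+]$, has $\|S_{\delta_-}\|\le2\|S_{\delta_+}\|$.

Divide this interval in the same way into $\lceil8(\log_2m+1)/\chi_0\rceil$ pieces $[\delta',\delta]$. The quantities $\|S_{\delta'}-S_\delta\|$ sum to at most $2(\log_2m+1)\|S_{\delta_-}\|$. Thus some piece satisfies, with $B=\|S_\delta\|$,

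$$\|S_{\delta'}-S_\delta\|\le\frac{\chi_0B}2,\qquad\|S_{\delta'}\|\le2B,\qquad\ln\frac\delta{\delta'}\gtrsim\frac{\ln M}{\ln A\,\ln\ln M}.$$

Let $\mathcal Y$ be the dyadic numbers in $[2/\delta,A^{-8}/\delta']$. The upper bound on $A$ in the theorem gives $|\mathcal Y|\gtrsim\ln M/(\ln A\ln\ln M)$.

**3. The test.** Write $S_\delta=\sum_{\omega>0}b_\omega\sin\omega t$, and set

$$Q=\frac2{\sqrt m}\sum_{\omega>0}\operatorname{sgn}(b_\omega)\sin\omega t,\qquad P=1+\frac{Q^2}4 .$$

Then $|Q|\le P\le1+m$. The sum $Q$ consists of at most $2m$ exponentials of weight $m^{-1/2}$, with frequencies more than $\delta$ apart. Hence the coefficients of $P$ have total modulus at most $\frac32$ on any interval of length $\delta$.

For $y\in\mathcal Y$, (6) shows that replacing $S$ by $S_{\delta'}$ changes $X(y)$ and $Y(y)$ by at most $CAm^2\delta'y\le CA^{-3}$. This error and the error in Lemma 6 are negligible compared with $B/\sqrt m\ge1/(2A)$.

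After the replacement, $S_\delta$ contributes exactly $\chi_0B/\sqrt m$ to $X(y)$, and $S_{\delta'}-S_\delta$ cancels at most half of this. By (3), $\sum_y|Y(y)|\le C\|S_{\delta'}\|\le2CB$. Summing Lemma 6 over $\mathcal Y$ gives $|\mathcal Y|\lesssim\sqrt m$. ∎

### C.5 Proof of Theorem 3

Put $x=t-c$ and $h=(W+\Delta)/2$. Inside positions have $|x|\le h-\Delta/2$, and outside positions have $|x|\ge h+\Delta/2$.

It suffices to construct a cosine sum in $x$ that is at least $\frac32$ inside and at most $-\frac32$ outside. Its total amplitude, including the constant term, should be at most $A/2$.

Indeed, take $\mathbf k_-=0$ and let $s_t$ be this sum plus $\ln(L-1)$. To keep all frequencies positive, replace the constant term $z$ by $z\cos(x/(AL))$. This changes $s_t$ by at most $1/(2A)$. Since $\frac32-\frac1{2A}>\ln4$, the head solves the instance.

**1. A continuous model.** Define

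$$D(\theta;u,v)=\sin\theta u+\sin\theta v-\sin\theta(u+v).$$

It is symmetric in $u$ and $v$, and $|D|\le3\min\{1,\theta u\}$ for $u>0$. Moreover,

$$D(\theta;h-x,h+x)=2\sin\theta h\,(\cos\theta x-\cos\theta h)=-D(\theta;x-h,2h). \tag{7}$$

We claim that for all sufficiently small $\beta>0$ and all $\Delta/2\le u\le v$,

$$\int_0^{\pi/\Delta}\theta^{-1-\beta}D(\theta;u,v)\,d\theta\ge0.6\,u^\beta . \tag{8}$$

Let $I_\beta=\int_0^\infty s^{-1-\beta}\sin s\,ds$ and $E_\beta(z)=\int_1^\infty s^{-1-\beta}\sin(zs)\,ds$. Then

$$\int_0^{\pi/\Delta}\theta^{-1-\beta}\sin(\theta u)\,d\theta=I_\beta u^\beta-(\Delta/\pi)^\beta E_\beta(\pi u/\Delta).$$

As $\beta\to0$, we have $I_\beta\to\pi/2$. Integration by parts shows that $E_\beta\to E_0=\pi/2-\operatorname{Si}$ uniformly on $[\pi/2,\infty)$, where $\operatorname{Si}$ is the sine integral. On that interval, $|E_0|\le\operatorname{Si}(\pi)-\pi/2<0.29$.

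Since $(u+v)^\beta-v^\beta\le\beta u^\beta$, the integral in (8) is at least $(I_\beta(1-\beta)-0.9)u^\beta$ for small $\beta$. This proves (8).

**2. Sampling the spectrum.** Given $0<\tau\le\frac12$ and $h_0\ge\Delta$, put $g=\beta/300$ and $m_0=\lceil\tau^{-1}\ln(10^5h_0/\Delta)\rceil$. Draw independent $U_f$ uniformly from $[0,1-g]$ for $0\le f<m_0$. Set

$$\theta_f=\frac\pi\Delta e^{-\tau(f+U_f)},\qquad Z(u,v)=\tau(1-g)\sum_f\theta_f^{-\beta}D(\theta_f;u,v).$$

The spectrum is $g\tau$-separated.

The expectation $\mathbb EZ$ is the integral (8) with two parts omitted. Suppose $\Delta/2\le u\le\min\{v,h_0\}$.

- The frequencies below $(\pi/\Delta)e^{-\tau m_0}$ account for at most $6(10^{-5}\pi)^{1/2}u^\beta<0.04u^\beta$.
- The gaps form a fraction $g$ of each logarithmic cell. The envelope $3\theta^{-\beta}\min\{1,\theta u\}$ varies by a factor at most $2$ on a cell, and its integral against $d\theta/\theta$ is at most $6u^\beta/\beta$. The gaps thus account for at most $12gu^\beta/\beta=0.04u^\beta$.

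Hence $\mathbb EZ(u,v)\ge u^\beta/2$. The same envelope shows that the squared bounds on the summands of $Z$ total at most $C\tau u^{2\beta}/\beta$.

Define $T(x)=8\Delta^{-\beta}Z(h-x,h+x)$. By (7), this is a cosine sum with total amplitude

$$A_0\lesssim(h_0/\Delta)^\beta/\beta .$$

For $x\geq0$, its value is governed by the pair $(h-x,h+x)$ inside and by the pair $(x-h,2h)$ outside. Let $u$ be the smaller entry of the relevant pair. If

$$|Z-\mathbb EZ|\le u^\beta/4 \tag{9}$$

at that pair, then $T(x)$ has the required sign and $|T(x)|\ge2^{1-\beta}\ge\frac32$.

**3. The shared spectrum.** A solution for $r=0$ works for every $r$, so take $\Delta=1$. Set

$$h_0=2L,\qquad\beta=\frac{\ln A}{10\ln L},\qquad\tau=\frac{\beta}{C_1\ln L},$$

with $C_1$ a large absolute constant.

By Hoeffding's inequality, (9) fails at a given pair with probability at most $2e^{-\beta/(C\tau)}$. All instances together involve at most $16L^2$ pairs, since the entries are multiples of $\frac12$ in $(0,2L]$. Some spectrum therefore satisfies (9) at all of them.

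For large $L$, we have $m_0\lesssim\ln^3L/\ln A$, $g\tau\ge(\ln L)^{-3}$, and $A_0\le CA^{1/10}\ln L\le A/2$. The extra frequency $1/(AL)$ is far below the others. This proves part 2.

**4. The head-wise spectrum near the window.** Set

$$h_0=h,\qquad\beta=\frac{\ln A}{10\ln N},\qquad\tau=\frac{\beta^2}{C_1}.$$

For large $N$, we have $m_0\lesssim\ln^3N/\ln^2A$, $g\tau\ge(\ln N)^{-3}$, and $A_0\lesssim A^{1/10}\ln N$. We establish (9) for all $x\in[0,2h]$ with $|x-h|\ge\Delta/2$.

Fix $U=2^i\Delta/2\le h$ with $i\geq0$, and consider the points with $U\le|x-h|\le2U$. Let $\bar\theta_f=(\pi/\Delta)e^{-\tau f}$. Put $f$ in band $0$ if $\bar\theta_fU\le e^{1/\beta}$, and in band $j\ge1$ if $e^{j/\beta}<\bar\theta_fU\le e^{(j+1)/\beta}$. Let $Z_j(x)$ be the centered contribution of band $j$ to $Z(h-x,h+x)$.

The squared bounds on the summands in band $j$ total at most $C\tau e^{-2j}U^{2\beta}/\beta$. For large $C_1$, Hoeffding's inequality gives

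$$\mathbb P\big(|Z_j(x)|>2^{-j}U^\beta/16\big)\le2\exp\Big(-\frac{(e^2/4)^j\beta}{C\tau}\Big)\le2e^{-5(j+1)/\beta}.$$

Also $|Z_j'|\le CU^{\beta-1}e^{(j+1)/\beta}$. A net of at most $e^{2(j+1)/\beta}$ points therefore controls $Z_j$ up to a further error of $2^{-j}U^\beta/16$.

Take a union bound over the nets and over $j$. Except with probability at most $e^{-1/\beta}\le(\ln N)^{-10}$, we get $\sum_j|Z_j(x)|\le U^\beta/4$ at all the points considered. There are $O(\ln N)$ values of $U$, so some spectrum works for all of them.

**5. Suppressing distant positions.** Let $B=A^{1/20}$ and $\vartheta_j=B^{-j}/h$. Let $J\ge2$ be least with $\vartheta_JL\le1$, and put

$$V(x)=\sum_{j=2}^J(\cos\vartheta_jx-\cos\vartheta_jh).$$

For $|x|\le B^2h$, every summand has the sign of $h-|x|$. If also $|x|\ge2h$, the first summand is at most $-B^{-4}$.

For $B^2h<|x|\le L$, some $\vartheta_j|x|$ lies in $(1/B,1]$. Hence

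$$V(x)\le\sum_j(1-\cos\vartheta_jh)-\frac{1}{3B^{2}}\le B^{-4}-\frac{1}{3B^{2}}\le-B^{-4}.$$

Thus $T+(A_0+2)B^4V$ has the required margin at every inside and outside position. Its amplitude is at most $CA^{3/10}\ln^2L\le A/2$, because $A\ge\ln^3L$ is large.

We have added $O(1+\ln(L/W)/\ln A)$ frequencies. They, together with $1/(AL)$, differ from each other and from the sampled frequencies by factors larger than $e$. This proves part 1. ∎

### C.6 Proof of Corollary 4

Theorem 3 gives the upper bound, and Theorem 1 gives the second term of the lower bound.

For the first term, let $K=\lceil4A\rceil$. By Dirichlet's simultaneous approximation theorem, there is an integer $1\le j\le K^{d/2}$ such that every $2jW\theta_f$ lies within $2\pi/K$ of $2\pi\mathbb Z$. Shifting $t$ by $\pm2jW$ then changes $s_t$ by at most $2\pi A/K<2$.

Start from a nonexceptional inside position. If $4jW<L$, one of the two shifts is an outside position in $[1,L]$, contradicting (2). Hence $4WK^{d/2}\ge L$, which gives $d\gtrsim\ln(L/W)/\ln A$. ∎
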